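# How Much Room Does Slack Leave? Optimal Sets and Finite Menus for Lexicographic MDPs

Claude

*Autonomous unpublished manuscript*

### Abstract

In a lexicographic MDP with slack (LMDP), each objective in turn discards the policies that are not nearly optimal among those still available. We ask how small the final set can be. We study randomized policies in finite discounted MDPs, and assume that each slack is at least a fraction $\varepsilon$ of the range of its objective. If the achievable value vectors form a set of dimension $d$, the optimal ones fill at least a fraction $(\varepsilon/160)^{d(d+1)/2}$ of it, however many objectives there are. The exponent is tight. We also show that a finite *menu* of policies, chosen before the costs are known, contains an exactly optimal policy for every such LMDP. This is impossible for constrained MDPs. For each fixed MDP whose occupancy polytope has dimension $d$, the smallest menu for $k$ objectives has size $\Theta(\varepsilon^{-m(m+1)/2})$ as $\varepsilon\to0$, where $m=\min\{k-1,d\}$. This size is attained by stationary policies that are deterministic apart from $m$ action probabilities of increasing precision.

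## Introduction

The objectives of a planning problem often come with an order of importance. A driver may care first about travel time, yet accept a slightly longer trip in exchange for an easier one. Optimizing ranked criteria one after another, each up to a tolerance, goes back at least to Waltz (1967). Wray, Zilberstein and Mouaddib (2015) applied the idea to Markov decision processes (MDPs), where the tolerances are called *slack*.

Pineda, Wray and Zilberstein (2015) defined the solutions of such a lexicographic MDP (LMDP) by a chain of nested policy sets. They reduced LMDPs and constrained MDPs (CMDPs) to each other and proved that finding an optimal deterministic policy is NP-hard. They also gave an algorithm, CM-Map, that finds an optimal randomized policy by solving one CMDP per objective. Miura, Wray and Zilberstein (2022) later developed heuristic search for the shortest-path version.

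That definition ends with a set, all of whose members count as optimal. We ask how small this set can be. In particular, can a finite menu of policies, prepared and inspected in advance, contain an optimal policy for whatever preferences are supplied later?

Earlier results stop short of these questions. A CMDP with $k-1$ constraints has an optimal policy with at most $k-1$ randomizations (Ross 1989; Feinberg and Shwartz 1996), but the probabilities involved range over a continuum. Approximate Pareto sets, coverage sets and portfolios serve many preferences with few policies (Papadimitriou and Yannakakis 2000; Roijers *et al.* 2013; Kim *et al.* 2026). They either concern scalarized objectives or allow an additional error. The slack of an LMDP cannot simply absorb that error, because the optimal set may be far thinner than any of the slacks. Abernethy, Schapire and Syed (2024) study whether near-solutions of a related problem converge as the tolerance vanishes, rather than how large the solution set is. The quantitative Helly theorem (Bárány, Katchalski and Pach 1982) can be used to bound the volume independently of $k$, but a direct application gives the exponent $2d^2$.

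In this paper we find the exact exponents, assuming that slack $i$ is at least a fraction $\varepsilon_i$ of the range of objective $i$. Here $d$ is the dimension of the set of achievable outcomes, defined below.

- When all $\varepsilon_i=\varepsilon$, the optimal set contains a ball of dimension $j$ and radius $(\varepsilon/80)^j$ for every $j\le d$. This gives a volume bound and a finite menu that do not depend on $k$.
- Some optimal stationary policy is deterministic apart from $k-1$ action probabilities. Their precision depends only on $k$, the $\varepsilon_i$ and the discount factor.
- For a fixed MDP with $k\le d+1$ and all $\varepsilon_i\le1/8$, the smallest menu has size $\Theta(\prod_i\varepsilon_i^{1-i})$. Thus the slack of the *least* important objective matters most. With equal $\varepsilon_i$, objectives beyond the first $d+1$ do not increase the exponent.

The lower bounds hold in every MDP, and not only in specially built ones.

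## Problem Definition

We consider an MDP with:

- finite sets $S$ of states and $A$ of actions, and an initial state $s_0$;
- transition probabilities $\mathcal T(s'|s,a)$;
- a discount factor $\gamma\in[0,1)$, for which we write $H=1/(1-\gamma)$.

Policies may be randomized and history-dependent. The *occupancy measure* of a policy $\pi$ is $x^\pi(s,a)=\sum_t\gamma^t\Pr(s_t=s,a_t=a)$, and we write $x(s)=\sum_a x(s,a)$. The occupancy measures are exactly the nonnegative solutions of

$$x(s)=\mathbf 1[s=s_0]+\gamma\sum_{s',a'}\mathcal T(s|s',a')\,x(s',a')\qquad(s\in S).\tag{1}$$

Each solution $x$ is realized by any stationary policy with $\pi(a|s)=x(s,a)/x(s)$ wherever $x(s)>0$ (Altman 1999, Chapter 3).

The value of $\pi$ for a cost function $C_i:S\times A\to\mathbb R$ is $V_i^\pi=\sum_{s,a}x^\pi(s,a)C_i(s,a)$. The range of the objective is $\operatorname{span}(C_i)=\max_\pi V_i^\pi-\min_\pi V_i^\pi$.

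### Relaxed lexicographic preferences

An LMDP has costs $C_1,\dots,C_k$ and slacks $\delta_1,\dots,\delta_k>0$. Starting from the set $\Pi_0$ of all policies, let

$$t_i=\min_{\pi\in\Pi_{i-1}}V_i^\pi+\delta_i,\qquad \Pi_i=\{\pi\in\Pi_{i-1}:V_i^\pi\le t_i\}.$$

The *optimal* policies are the members of $\Pi_k$. This is the randomized version of the definition of Pineda *et al.* (2015), with the slacks indexed as in CM-Map.

The LMDP has *relative slack* $(\varepsilon_1,\dots,\varepsilon_k)\in(0,1]^k$ if $\delta_i\ge\varepsilon_i\operatorname{span}(C_i)$ for all $i$. A single number $\varepsilon$ means that all $\varepsilon_i=\varepsilon$. For costs in $[0,1]$, one can take $\varepsilon_i=\min\{1,(1-\gamma)\delta_i\}$. A *menu* for a family of LMDPs is a set of policies that contains an optimal policy for each of them.

### The outcome polytope

Fix a list of *base costs* of which every $C_i$ is a linear combination. Let $y^\pi$ be the vector of values of $\pi$ for the base costs. These vectors form a polytope $Y$, whose dimension we call $d$. We assume $d\ge1$, since otherwise every policy is optimal.

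Two choices are of special interest. If the base costs are $C_1,\dots,C_k$ themselves, $Y$ is the set of achievable value vectors. If they are the indicators of state-action pairs, all costs are allowed and $Y$ is the occupancy polytope.

Let $E$ be the linear space parallel to $Y$, with the norm whose unit ball is $B=Y-Y$. Define affine functions on $Y$ by

$$g_i(y^\pi)=\varepsilon_i\,(t_i-V_i^\pi)/\delta_i,$$

and write $\bar g_i$ for their linear parts. Let $Y_i=\{y\in Y:g_1(y),\dots,g_i(y)\ge0\}$, with $Y_0=Y$. Then $\pi$ is optimal exactly when $y^\pi\in Y_k$.

Let $p_i$ minimize objective $i$ over $Y_{i-1}$. These are the points that CM-Map computes. Since $g_i$ varies by at most 1 on $Y$,

$$|\bar g_i(v)|\le\|v\|,\qquad p_i\in Y_i,\qquad g_i(p_i)=\varepsilon_i.\tag{2}$$

We also use a standard normalization. Given a full-dimensional polytope $P\subset\mathbb R^m$, choose affine coordinates in which a simplex of largest volume in $P$ has vertices $0,e_1,\dots,e_m$. Replacing $e_j$ by $y\in P$ multiplies the volume by $|y_j|$, so

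$$\operatorname{conv}(0,e_1,\dots,e_m)\subseteq P\subseteq[-1,1]^m.\tag{3}$$

## The Size of the Optimal Set

Each objective can shrink the surviving set by a factor of $\varepsilon$, which suggests that many objectives could shrink it to a point. The next result shows that the shrinkage stops.

**Proposition 1.** *Consider an LMDP with any number of objectives and relative slack $\varepsilon$. There are a point $z$ and subspaces $L_1\subset\dots\subset L_d=E$, with $\dim L_j=j$, such that*

$$z+\sum_{j=1}^d(\varepsilon/80)^j\,(B\cap L_j)\subseteq Y_k.\tag{4}$$

*Moreover, $\operatorname{vol}(Y_k)\ge(\varepsilon/160)^{d(d+1)/2}\operatorname{vol}(Y)$.*

*Proof.* We construct nested subspaces $L_j$ and points $z_j$ with $z_j+(\varepsilon/40)^j(B\cap L_j)\subseteq Y_k$, starting from $L_0=\{0\}$ and $z_0=p_k$.

Suppose that $c+\rho(B\cap L)\subseteq Y_k$, where $0<\rho\le1$ and $L\ne E$. Every $g_i$ is nonnegative on this ball, so

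$$|\bar g_i(u)|\le g_i(c)\,\|u\|/\rho\qquad(u\in L).\tag{5}$$

Call an index $i$ *tight* if $g_i(c)\le\varepsilon\rho/6$. If some index is tight, let $\ell$ be the largest one and put $p=p_\ell$. Otherwise put $\ell=0$ and choose $p\in Y$ with $\operatorname{dist}(p-c,L)\ge1/2$. Such a point exists because $B=Y-Y$ contains a vector at distance 1 from $L$.

Write $p-c=u+v$, where $u\in L$ and $\|v\|=D:=\operatorname{dist}(p-c,L)$. Since $\|p-c\|\le1$, we have $D\le1$ and $\|u\|\le2$. If $\ell\ge1$, then (2) and (5) give

$$\varepsilon=g_\ell(p)\le g_\ell(c)+2g_\ell(c)/\rho+D\le\varepsilon/2+D.$$

Hence $D\ge\varepsilon/2$ in both cases.

Let $\lambda=\varepsilon\rho/(10D)\le\rho/5$ and $q=c+\lambda(p-c)$. By convexity, $q\in Y_\ell$. No index $i>\ell$ is tight, so for these indices

$$g_i(q)\ge g_i(c)\Big(1-\frac{2\lambda}{\rho}\Big)-\lambda D\ge\frac35\cdot\frac{\varepsilon\rho}{6}-\frac{\varepsilon\rho}{10}=0.$$

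Thus $q\in Y_k$.

Now put $L'=L+\mathbb Rv$, $c'=(c+q)/2$ and $\rho'=\varepsilon\rho/40=\lambda D/4$. Take $w\in L'$ with $\|w\|\le\rho'$, and write $w=w'+\theta\lambda v$ with $w'\in L$. Its distance from $L$ is $|\theta|\lambda D$, so $|\theta|\le1/4$ and $\|w'\|\le2\rho'$. We have

$$c'+w=(\tfrac12+\theta)\,q+(\tfrac12-\theta)\,c+(w'-\theta\lambda u).$$

The last term lies in $L$ and has norm at most $\rho/20+\rho/10\le(\frac12-\theta)\rho$. So $c'+w$ is a convex combination of $q$ and a point of the old ball. This proves $c'+\rho'(B\cap L')\subseteq Y_k$ and completes the induction. Convexity then gives (4) with $z=2^{-d}z_0+\sum_{j=1}^d2^{-j}z_j$.

For the volume, choose $v_j\in L_j$ with $\|v_j\|=\operatorname{dist}(v_j,L_{j-1})=1$, and use these vectors as a basis. If $w=\sum_j\theta_jv_j\in B$, then $|\theta_d|\le1$ and $\|w-\theta_dv_d\|\le2$. Continuing downward gives $|\theta_j|\le2^{d-j}$. Hence $\operatorname{vol}(Y)\le\operatorname{vol}(B)\le2^d\,2^{d(d-1)/2}$. By (4), $Y_k$ contains a box of volume $2^d(\varepsilon/80)^{d(d+1)/2}$. Dividing gives the claim. □

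The subspaces in (4) depend on the objectives, and they can have any orientation. Even so, a fixed collection of grids meets every optimal set.

**Proposition 2.** *Fix an MDP and base costs. There is a menu of at most $(480/\varepsilon)^{d(d+1)/2}$ policies for all LMDPs over these base costs that have relative slack $\varepsilon$, with any number of objectives.*

*Proof.* Use the coordinates (3) for $Y$, so that $\|v\|\le d\|v\|_\infty$. Let $h_j=(\varepsilon/80)^j/d$. Consider the points of $Y$ whose coordinates, in some order, are multiples of $h_1,\dots,h_d$ respectively. For each such point, put one policy that achieves it on the menu. The number of points is at most

$$d!\prod_j(3/h_j)\le(3d^2)^d(80/\varepsilon)^{d(d+1)/2}\le(480/\varepsilon)^{d(d+1)/2},$$

where we used $3d^2\le6^{(d+1)/2}$.

Given an LMDP, start at the point $z$ of Proposition 1 and freeze the coordinates one at a time. At step $j$ there are $j-1$ frozen coordinates, so $L_j$ contains a nonzero vector that vanishes on them. Move along it until an unfrozen coordinate is a multiple of $h_j$, and freeze that coordinate. No coordinate moves by more than $h_j$, so the step lies in $(\varepsilon/80)^j(B\cap L_j)$. The final point belongs to $Y_k$ by (4), and it is one of the listed points. □

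## Connections with Constrained MDPs

A CMDP minimizes $V_1^\pi$ subject to $V_i^\pi\le T_i$ for $i=2,\dots,k$. Although CMDPs and LMDPs reduce to each other, CMDPs have no finite menus. If $C_1=-C_2$, an optimal policy has $V_2^\pi=T_2$ for every $T_2$ in the range of $V_2$. The same costs show that an LMDP needs positive slack in its last objective.

CMDPs nevertheless provide good menus when $k$ is small. We begin with the usual construction of a strictly feasible point by mixing. Define

$$\mu_i=\prod_{l=i}^k(\varepsilon_l/2).$$

**Lemma 1.** *There is a point $z\in Y$ with $g_i(z)\ge\mu_i$ for all $i$.*

*Proof.* Put $z_1=p_1$ and $z_i=(1-\varepsilon_i/2)p_i+(\varepsilon_i/2)z_{i-1}$. By (2), $g_i(z_i)\ge\varepsilon_i/2$, and $g_l(z_i)\ge(\varepsilon_i/2)g_l(z_{i-1})$ for $l<i$. Take $z=z_k$. □

Suppose first that the ordered costs are known and only the slacks are not. We use the grid of Papadimitriou and Yannakakis (2000), with a different mesh for each objective.

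**Proposition 3.** *Fix an MDP and costs $C_1,\dots,C_k$. There is a menu of at most $\prod_{i=2}^k(4/\varepsilon_i)^{i-1}$ policies for all slack vectors with relative slack $(\varepsilon_1,\dots,\varepsilon_k)$.*

*Proof.* For $i\ge2$, let $T_i$ range over the numbers $\min_\pi V_i^\pi+n\mu_i\operatorname{span}(C_i)$ with $n=0,\dots,\lceil1/\mu_i\rceil$. Put one solution of each feasible CMDP with these targets on the menu. There are at most $\prod_{i\ge2}(2/\mu_i)\le\prod_{i\ge2}(4/\varepsilon_i)^{i-1}$ of them.

Given the slacks, Lemma 1 yields a policy $\pi$ with $V_i^\pi\le t_i-\mu_i\operatorname{span}(C_i)$ for all $i$. For $i\ge2$, round $V_i^\pi$ up to a grid value $T_i\le t_i$. The resulting CMDP is feasible, and its solution has first value at most $V_1^\pi\le t_1$. That solution is therefore optimal for the LMDP. □

### Randomizing with few bits

We now build a menu without knowing the costs or even the transition probabilities. A *$(b_1,\dots,b_m)$-policy* is a stationary policy given by a default action at each state and at most $m$ exceptions. Exception $j$, if present, gives one non-default action at one state a probability that is a multiple of $2^{-b_j}$. The default action takes the remaining probability at its state. The number of such policies is at most

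$$|A|^{|S|}\prod_{j=1}^m\big(1+|S||A|\,2^{b_j}\big).\tag{6}$$

We need two tools. The first is the classical vertex argument for counting randomizations (Ross 1989), with bounds on the action probabilities added. For an affine function $f$ on $Y$, we abbreviate $f(y^\pi)$ to $f(\pi)$.

**Lemma 2.** *Let $\pi$ be stationary, and let each $\pi(a|s)$ lie in an interval $[\alpha(s,a),\beta(s,a)]\subseteq[0,1]$. Let $f,f_1,\dots,f_r$ be affine functions on $Y$. Some stationary $\pi'$ with probabilities in the same intervals satisfies $f(\pi')\ge f(\pi)$, $f_i(\pi')=f_i(\pi)$ for all $i$, and*

$$\sum_s\max\{n_s-1,0\}\le r.$$

*Here $n_s$ counts the actions with $\alpha(s,a)<\pi'(a|s)<\beta(s,a)$.*

*Proof.* Consider the occupancy measures that satisfy $\alpha(s,a)x(s)\le x(s,a)\le\beta(s,a)x(s)$ and give each $f_i$ the value $f_i(\pi)$. They form a polytope containing $x^\pi$. Let $x$ be a vertex that maximizes $f$, and let $S_+=\{s:x(s)>0\}$. On $S_+$, put $\pi'(a|s)=x(s,a)/x(s)$. At any other state, choose a vertex of the set of permitted action distributions, which has $n_s\le1$.

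Consider the vectors $\xi$, supported on $S_+\times A$, with $\xi(s,a)=\pi'(a|s)\sum_{a'}\xi(s,a')$ whenever $\pi'(a|s)$ is an endpoint of its interval. They form a space of dimension at least $\sum_{s\in S_+}\max\{n_s,1\}$. Impose the homogeneous form of (1) on $S_+$, and require the linear parts of $f_1,\dots,f_r$ to vanish. If the claimed inequality fails, these $|S_+|+r$ equations have a solution $\xi\ne0$.

This $\xi$ vanishes wherever $x$ does, so it also satisfies the homogeneous form of (1) outside $S_+$. Then $x\pm\theta\xi$ lie in the polytope for small $\theta>0$, which is impossible at a vertex. □

**Lemma 3.** *For stationary policies $\pi$ and $\pi'$,*

$$\|y^\pi-y^{\pi'}\|\le\frac H2\sum_{s,a}|\pi(a|s)-\pi'(a|s)|.$$

*Proof.* We may assume that the policies differ at a single state $s$. By duality, it suffices to prove the bound for the value $V$ of an arbitrary cost with span at most 1. Let $Q^\pi$ be its action-value function. Let $h=\mathbb E[\gamma^\tau]$, where $\tau$ is the time of the first visit to $s$. This quantity is the same for both policies, and $x^{\pi'}(s)\le Hh$.

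Compare two policies that follow $\pi$ except at time $\tau$, when they play $a$ and $a'$ respectively. Their values differ by $h(Q^\pi(s,a)-Q^\pi(s,a'))$, so this number is at most 1 in absolute value. The claim follows from the performance difference identity (Kakade and Langford 2002),

$$V^{\pi'}-V^\pi=x^{\pi'}(s)\sum_a\big(\pi'(a|s)-\pi(a|s)\big)Q^\pi(s,a).\qquad\square$$

Algorithm 1 is an iterated rounding procedure in the style of Beck and Fiala (1981). Each round protects one function fewer than the last, and we compensate by using a finer grid.

**Algorithm 1:** Rounding a stationary policy.

**Input:** a stationary policy, positive integers $b_1,\dots,b_m$, an affine function $f$, and lists $F_0,\dots,F_m$, where $F_j$ has at most $m-j$ affine functions.

1. Round 0: apply Lemma 2 with the intervals $[0,1]$, the function $f$ and the list $F_0$.
2. Call the state-action pairs with positive probability *free*, and the others *frozen*.
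3. For $j=1,\dots,m$, if there are more than $|S|+m-j$ free pairs, perform round $j$:
   - (a) Give each frozen pair a one-point interval. Give each free pair an interval in $[0,1]$ between consecutive multiples of $2^{-b_j}$ that contains its probability.
   - (b) Apply Lemma 2 with these intervals, $f$ and $F_j$.
   - (c) Freeze one free pair whose probability is an endpoint of its interval and whose state has another free pair.

**Lemma 4.** *Algorithm 1 returns a $(b_1,\dots,b_m)$-policy. Round $j$ preserves the functions in $F_j$ and does not decrease $f$. For $j\ge1$, it moves $y^\pi$ by at most $mH2^{-b_j}$.*

*Proof.* We show by induction that after iteration $j$ every state has a free pair and there are at most $|S|+m-j$ free pairs. For $j=0$ this is Lemma 2.

If round $j\ge1$ is performed, there are exactly $|S|+m-j+1$ free pairs. Were step (c) impossible, we would have $\sum_s\max\{n_s-1,0\}\ge m-j+1$, contrary to Lemma 2. So the round freezes one pair at a multiple of $2^{-b_j}$, and this pair becomes exception $j$. At the end each state has exactly one free pair, which is its default action.

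In round $j$, nothing changes at a state with one free pair. A state with $n\ge2$ free pairs contributes at most $n2^{-b_j}\le2(n-1)2^{-b_j}$ to the sum in Lemma 3. The numbers $n-1$ add up to at most $m$, which gives the bound on the move. □

**Proposition 4.** *Consider an LMDP with $k$ objectives.*

*(a) If it has relative slack $(\varepsilon_1,\dots,\varepsilon_k)$, it has an optimal $(b_1,\dots,b_m)$-policy with $m=k-1$ and*

$$b_j=\Big\lceil\log_2(2mH)+\sum_{i=k-j+1}^k\log_2(2/\varepsilon_i)\Big\rceil.$$

*(b) If it has relative slack $\varepsilon$, it has an optimal $(b_1,\dots,b_d)$-policy with*

$$b_j=\big\lceil\log_2(dH)+j\log_2(80/\varepsilon)\big\rceil.$$

*Proof.* (a) Run Algorithm 1 from the point of Lemma 1, with $f=g_1$ and $F_j=(g_2,\dots,g_{k-j})$. The function $g_1$ never decreases. For $i\ge2$, the function $g_i$ changes only in rounds $j\ge k-i+1$. In such a round it changes by at most $mH2^{-b_j}\le\mu_{k-j+1}/2$. Since $\mu_{l-1}\le\mu_l/2$, the total change is at most $\frac12\sum_{l=2}^i\mu_l\le\mu_i$. All $g_i$ therefore end nonnegative.

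(b) Run Algorithm 1 with $m=d$ from the point $z$ of Proposition 1. Take $f=0$, and let $F_j$ consist of $d-j$ linear functions whose common kernel in $E$ is $L_j$, where $L_0=\{0\}$. Round 0 leaves the point at $z$. Round $j$ moves it within $L_j$ by at most $(\varepsilon/80)^j$. The result lies in $Y_k$ by (4). □

Given the points computed by CM-Map, part (a) takes at most $k$ further linear programs. As an example, take three objectives, $\gamma=0.99$, and slacks of at least 1% of each range. Some optimal policy is then deterministic apart from one 17-bit probability and one 24-bit probability, whatever the size of the MDP.

## Lower Bounds

We now show that every MDP supports many pairwise disjoint optimal sets. The costs can be held fixed while only the slacks vary.

**Proposition 5.** *Fix any MDP and base costs. Let $2\le k\le d+1$, and let all $\varepsilon_i\le1/8$. There are costs $C_1,\dots,C_k$ and at least $\prod_{i=2}^k(32\varepsilon_i)^{1-i}$ slack vectors, each with relative slack $(\varepsilon_1,\dots,\varepsilon_k)$, whose optimal sets are pairwise disjoint. If $k=d+1$ and all $\varepsilon_i=\varepsilon$, each of these sets satisfies $\operatorname{vol}(Y_k)\le(16\varepsilon)^{d(d+1)/2}\operatorname{vol}(Y)$.*

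*Proof.* Put $m=k-1$. Map $Y$ affinely onto a full-dimensional polytope $P\subset\mathbb R^m$, and use the coordinates (3). Fix $z\in[0,\frac1{2m}]^m$. Write $u_j=y_j-z_j$ for $1\le j\le m$, and set $u_0=0$ and $u_k=1$. Define

$$G_i=8\varepsilon_iu_i-u_{i-1}\qquad(1\le i\le k).$$

Each $G_i$ varies by at most 4 on $P$, and its linear part does not depend on $z$.

Let $C_i$ be a combination of base costs, independent of $z$, whose value equals $-G_i$ up to an additive constant. Let $\delta_i$ be the maximum of $G_i$ over the points of $P$ with $G_1,\dots,G_{i-1}\ge0$.

For $i\le m$, the point $z+e_i/2$ lies in $P$ by (3). At this point $G_1=\dots=G_{i-1}=0$ and $G_i=4\varepsilon_i$. At $z$ itself, $G_1=\dots=G_m=0$ and $G_k=8\varepsilon_k$. Hence $\delta_i\ge4\varepsilon_i\ge\varepsilon_i\operatorname{span}(C_i)$ for all $i$, so the LMDP has the required relative slack.

By induction on $i$ and the choice of $\delta_i$, the condition $V_i^\pi\le t_i$ is exactly $G_i\ge0$. The optimal set therefore satisfies

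$$0\le u_1\le8\varepsilon_2u_2,\quad u_2\le8\varepsilon_3u_3,\quad\dots,\quad u_m\le8\varepsilon_k.$$

Its image in $P$ lies in the box $z+\prod_j[0,w_j]$, where $w_j=\prod_{i=j+1}^k8\varepsilon_i$.

Let each $z_j$ range over the multiples of $2w_j$ in $[0,\frac1{2m}]$. The resulting boxes are disjoint, and their number is at least

$$\prod_{j=1}^m\frac1{4mw_j}=(4m)^{-m}\prod_{i=2}^k(8\varepsilon_i)^{1-i}\ge\prod_{i=2}^k(32\varepsilon_i)^{1-i}.$$

The last step uses $4m\le2^{m+1}$.

Finally, if $m=d$, the map from $Y$ to $P$ is a bijection. Each box has volume $(8\varepsilon)^{d(d+1)/2}$, while $\operatorname{vol}(P)\ge1/d!\ge2^{-d(d+1)/2}$. □

A menu needs a different policy for each of these sets. Combining this with the upper bounds gives our main conclusion.

**Corollary 1.** *Fix an MDP and base costs, and let all $\varepsilon_i\le1/8$. Let $N_k$ be the size of a smallest menu for all LMDPs over these base costs with $k$ objectives and relative slack $(\varepsilon_1,\dots,\varepsilon_k)$.*

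*(a) If $k\le d+1$, then*

$$N_k=\Theta\Big(\prod_{i=2}^k\varepsilon_i^{\,1-i}\Big),$$

*with constants that depend only on $|S|$, $|A|$, $\gamma$ and $k$.*

*(b) If $k\ge d+1$ and all $\varepsilon_i=\varepsilon$, then*

$$(32\varepsilon)^{-d(d+1)/2}\le N_k\le(480/\varepsilon)^{d(d+1)/2}.$$

*Proof.* In (a), the upper bound follows from Proposition 4(a) and (6), since $\log_2(2/\varepsilon_i)$ appears in exactly $i-1$ of the numbers $b_j$. The lower bound is Proposition 5, or is trivial when $k=1$. In (b), the upper bound is Proposition 2. For the lower bound, apply Proposition 5 with $d+1$ objectives and append zero costs. □

With equal relative slacks, the exponent is thus $0,1,3,6,10,\dots$ for $k=1,2,3,4,5,\dots$, until it stops at $d(d+1)/2$.

By (6), the corollary also shows that the total precision $\sum_jb_j$ in Proposition 4 is optimal up to an additive term independent of the slacks. This holds for part (a) when $k\le d+1$, and for part (b) when $k\ge d+1$.

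## Conclusion

Slack that is a fixed fraction of each objective's range leaves room that further objectives cannot remove. The optimal set can have widths of order $\varepsilon,\varepsilon^2,\dots,\varepsilon^d$, but no list of objectives makes it thinner than that. As a result, LMDPs have finite menus of exactly optimal policies, which CMDPs do not. We determined the order of growth of the smallest menu in every MDP, and showed that it is attained by policies that randomize in few places and with bounded precision.

The results concern randomized policies and positive slack. They also do not replace planning, since our way of selecting the right member of a menu uses the thresholds $t_i$ that CM-Map computes.

When the costs are unknown and $k\le d$, the constant in Corollary 1(a) depends on the size of the MDP, although the exponent does not. The best bound that depends only on $k$, $d$ and $\varepsilon$ remains open in this range. So does the size of the smallest menu for unequal relative slacks when $k>d+1$.
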